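# Formally private employer-employee tables at every privacy budget, near-optimal in most cells when ε ≤ 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haney et al. protect linked employer-employee data with a Blowfish policy that hides single workers and hides each establishment's counts up to a factor $1+\alpha$. On a table with $d$ worker cells, their pure mechanisms give finite error only if $\epsilon$ is at least of order $d\ln(1+\alpha)$. For $\alpha\le1$ and every $\epsilon>0$, we give a pure mechanism that releases the whole table with an explicit error bound in each cell. For $\epsilon\le1$ the bound is optimal at every database in the following sense. No private mechanism improves on it by a factor $\lambda$, uniformly over nearby databases, in more than an $O(1/\lambda)$ fraction of the cells. This fraction is best possible. For a single count, we obtain the local minimax error up to a constant. A second mechanism, which we do not claim is efficient, has total $L_1$ error within $O(\log d\,\log\log d)$ of the local minimax error when $\epsilon\le1$.

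## 1 Introduction

This paper asks how accurately job counts can be published when both workers and employers are formally protected. The motivating product is the U.S. Census Bureau's LEHD Origin-Destination Employment Statistics (LODES). For these data, Haney et al. [7] proposed a Blowfish policy [10] that hides the presence of a worker and any change of an establishment's counts by a factor up to $1+\alpha$.

Write $\beta=\ln(1+\alpha)$. Two pure mechanisms for a single count are given in [7]. Log-Laplace has error that grows in proportion to the count, and its variance is finite only for $\epsilon>4\beta$. Smooth Gamma uses smooth sensitivity [16] and requires $\epsilon\ge4\beta$. Its error is of order $(\alpha x_V+1)/\epsilon$, where $x_V$ is the largest contribution of one establishment. One step of the policy can change all $d$ worker cells of an establishment, so a table costs $d$ times the budget of a count [8]. With 36 age, sex and race cells and $\alpha=0.1$, Smooth Gamma then needs $\epsilon>13$.

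Later noise distributions lower the constants but keep a threshold. PolyPlace [11] needs $\epsilon>\beta$ for one count, and $\epsilon>2\beta$ for finite variance. The multivariate distributions of Yamamoto and Shibuya [19] need $\epsilon>d\beta$. Other recent work on establishment data [6, 18] changes the privacy definition.

The closest algorithms come from user-level differential privacy, where contributions are clipped at a privately chosen threshold [1, 12, 14]; see also [5]. The algorithms of [1, 12, 14] tune one threshold. Unequal noise scales are used in [3] for distributional mean estimation. We choose $d$ scales jointly, with no assumption on the data and no bound on their range. Throughout, $0<\alpha\le1$. Our results are the following.

- **Every budget.** One mechanism releases a whole table for every $\epsilon>0$. Its error in a cell is at most $11/\epsilon$ plus the count that a fractional set of at most $16\alpha d/\epsilon$ establishments has in that cell. The same set serves all cells (Theorem 5.1).
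- **Optimality at every database.** For $\epsilon\le1$, a competitor tailored to a neighborhood of the true table can beat these bounds by a factor $\lambda$ in only $O(d/\lambda)$ cells (Theorem 6.1). No mechanism has a better guarantee of this form (Theorem 6.3).
- **Single counts.** For $\epsilon\le1$, the local minimax error has a closed form up to a constant, and the same mechanism attains it in root mean square (Theorem 5.2, Corollary 6.2).
- **Total error.** A second mechanism comes within a factor $O(\log\log d)$ of the best scales and clipping in hindsight, plus $O(d/\epsilon)$ (Theorem 5.3). For $\epsilon\le1$ it is within $O(\log d\,\log\log d)$ of the local minimax error (Theorem 6.4).

**Organization.** Section 2 collects standard tools. Section 3 describes the tables and the accuracy benchmark, and Section 4 the policy. Section 5 gives the algorithms, and Section 6 compares them with all private mechanisms. Proofs are in the appendix.

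## 2 Preliminaries

We write $t_+=\max(t,0)$ and $\ln_+t=(\ln t)_+$. Constants in $O(\cdot)$ are absolute.

**Definition 2.1 (Privacy [4, 10])** *Given a symmetric neighbor relation, $\mathcal M$ is $\epsilon$-private if $\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]$ for all neighbors $x,x'$ and all events $S$.*

Privacy parameters add under adaptive composition and along paths of neighbors [4].

**Laplace mechanism [4].** Let $s_1,\dots,s_d$ be public. If $\sum_j|\mu_j(x)-\mu_j(x')|/s_j\le\epsilon$ for all neighbors, then adding independent $Lap(s_j)$ noise to each $\mu_j$ is $\epsilon$-private.

**Exponential mechanism [15].** Suppose that for all neighbors, $H(x,o)-H(x',o)$ is within $\Delta$ of a number that does not depend on $o$. Then sampling $o$ with density proportional to $e^{-H(x,o)}$, against a fixed measure, is $2\Delta$-private. Against the uniform measure on $n$ points, $\mathbb EH\le\min H+\ln n$.

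## 3 Challenges in Releasing Whole Tables

### 3.1 Data and Queries

Industry, ownership and geography are public, so they split the establishments into public groups. A step of the policy touches one group, and the groups can be released independently. Fix a group with $m\ge1$ establishments and $d$ disjoint worker cells. A *table* is a matrix $x\in\mathbb N^{m\times d}$, where $x_{ij}$ counts the workers of establishment $i$ in cell $j$. The queries are $q_j(x)=\sum_ix_{ij}$.

### 3.2 Accuracy Desiderata

Establishment sizes are unbounded, so worst-case error over all tables is uninformative. Error at one table is also uninformative, since a mechanism can hard-code one answer. We therefore use a local benchmark, in the spirit of [2, 12].

**Definition 3.1 (Local error)** *Let $\mathcal N(x)$ be the set of tables $x'\ge x$ with $\sum_i(x'_{ij}-3x_{ij})_+\le\lceil1/\epsilon\rceil$ for every $j$. Put*
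$$e_j(\mathcal M,x)=\sup_{x'\in\mathcal N(x)}\mathbb E|\mathcal M_j(x')-q_j(x')|,\qquad OPT(x)=\inf_{\mathcal M}\sup_{x'\in\mathcal N(x)}\mathbb E\|\mathcal M(x')-q(x')\|_1,$$
*where the infimum is over $\epsilon$-private mechanisms.*

A competitor is thus told every entry up to a factor of three, apart from $\lceil1/\epsilon\rceil$ workers per cell. It may also spend its whole budget on a few cells. No mechanism can match all such competitors in all cells, so we ask in how many cells a mechanism can be beaten.

## 4 Privacy Policy

### 4.1 Neighbors

**Definition 4.1 (Policy graph $G$ [7])** *Two tables are neighbors if they differ only in one row $i$, and either*

- *(W) $\|x_i-x_i'\|_1=1$, or*
- *(E) $x_{ij}/(1+\alpha)\le x'_{ij}\le(1+\alpha)x_{ij}$ for all $j$.*

Privacy for this relation is $(\epsilon,G)$-Blowfish privacy. The closeness inequality is displayed in one direction in [7]. We impose it in both, as the stated semantics require; otherwise the empty workforce would be adjacent to every workforce. Steps that change private workplace attributes leave $x$ unchanged.

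### 4.2 Large Counts

Small integers cannot move in an (E) step. We separate them by setting
$$\psi(t)=\min\{t,(2t-1/\alpha)_+\},\qquad y_{ij}=\psi(x_{ij}).$$
Then $0\le x_{ij}-y_{ij}\le1/(2\alpha)$, and $y_{ij}>0$ implies $2\alpha x_{ij}>1$.

An entry that changes in an (E) step is at least $1/\alpha$ before and after the step. So an (E) step fixes $x-y$ and changes each entry of one row of $y$ by a factor in $[e^{-\beta},e^\beta]$. Adding a worker raises one entry of $y$ by an amount in $[0,2]$.

## 5 Algorithms

### 5.1 Joint Scale Algorithm

For noise scales $s\in(0,\infty)^d$, the *load* of establishment $i$ is $\ell_i(s)=\sum_jy_{ij}/s_j$. Algorithm 1 samples all scales at once. A power-law prior pulls each scale down, and each overloaded establishment pushes the scales up with a fixed total force.

**Algorithm 1** Joint Scale Mechanism

> **Require:** table $x$, parameters $\epsilon,\alpha$
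>
> **Ensure:** noisy counts $\tilde q$
>
> 1. Set $k\leftarrow\epsilon/(4\beta)$, $\sigma\leftarrow8/\epsilon$, and $w_i(s)=\min\{1,k/\ell_i(s)\}$.
> 2. Sample $s\in[\sigma,\infty)^d$ with density proportional to $\prod_js_j^{-5}\prod_iw_i(s)^k$.
> 3. Set $\tilde q_j\leftarrow\sum_i\big(x_{ij}-y_{ij}+w_i(s)y_{ij}\big)+Lap(s_j)$.

Call $u\in[0,1]^m$ *admissible* if $\sum_iu_i\le16\alpha d/\epsilon$, and define its *profile* by
$$\rho_j(u)=11/\epsilon+\sum_iu_iy_{ij}.$$

**Theorem 5.1** *For every $\epsilon>0$, Algorithm 1 satisfies $(\epsilon,G)$-Blowfish privacy. For every table $x$ there is an admissible $u$ such that $\mathbb E|\tilde q_j-q_j|\le\rho_j(u)$ for all $j$. In particular,*
$$\mathbb E|\tilde q_j-q_j|\le\frac{11}\epsilon+\min\Big\{q_j,\ \frac{16\alpha d}\epsilon\max_ix_{ij}\Big\}.$$

For a single count we also bound the squared error. For $d=1$, let
$$T(x)=\max\Big\{\frac1\epsilon,\ \max_{I\subseteq[m]}\frac{\sum_{i\in I}x_i}{1+\epsilon|I|/\alpha}\Big\}.$$

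**Theorem 5.2** *For $d=1$ and every $\epsilon>0$, Algorithm 1 has $\big(\mathbb E(\tilde q-q)^2\big)^{1/2}\le63\,T(x)$.*

**Discussion:** Since $T(x)\le1/\epsilon+\min\{q,\alpha x_V/\epsilon\}$, Theorem 5.2 gives the order of error of Smooth Gamma with no threshold on $\epsilon$. It also bounds the squared relative error of every positive count, which [7, Theorem 5.3] does only above a threshold.

Algorithm 1 adapts to structure without being told of it. If each establishment has workers in only one cell, the density factorizes and the factor $d$ disappears from the last bound of Theorem 5.1. An even split of the budget always pays that factor.

The density is log-concave in $\ln s$. Unlike the smooth sensitivity mechanisms, Algorithm 1 is biased. Where those mechanisms apply, they can have smaller constants.

### 5.2 An Algorithm for Total Error

Total $L_1$ error calls for spending more of the budget on cells with large errors. Let $h(s,\kappa)$ be the least value of $\|y-z\|_1$ over matrices $0\le z\le y$ with $\sum_jz_{ij}/s_j\le\kappa$ for all $i$. Define
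$$\Phi_\kappa(s)=\|s\|_1+h(s,\kappa),\qquad B_\kappa=\inf_s\Phi_\kappa(s),\qquad B(x)=B_{\epsilon/\alpha}.$$
Thus $B(x)$ is the noise plus the discarded mass when all scales, and the clipping of every entry, are chosen in hindsight.

**Theorem 5.3** *For every $\epsilon>0$ there is an $(\epsilon,G)$-Blowfish private mechanism such that, on every table,*
$$\mathbb E\|\tilde q-q\|_1=O\big(d/\epsilon+B(x)\ln\ln(16d)\big).$$

The mechanism is Algorithm 2 in Appendix C. It alternately raises and lowers scales, with budgets that double from round to round. It samples from exponentially large sets, and we make no claim about its running time.

## 6 Analytical Evaluation

In this section $\epsilon\le1$. The constants have not been optimized.

**Theorem 6.1** *There is an absolute constant $C_0$ such that for every table $x$, admissible $u$, $(\epsilon,G)$-Blowfish private $\mathcal M$, and $\lambda>0$,*
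$$\big|\{j:e_j(\mathcal M,x)\le\rho_j(u)/\lambda\}\big|\le C_0d/\lambda.$$

Consider any per-cell accuracy targets that some private mechanism meets on $\mathcal N(x)$. Without knowing them, Algorithm 1 meets 99% of them at $x$ up to an absolute constant. Moreover, the $r$-th largest ratio $\rho_j/e_j$ is at most $C_0d/r$, so the geometric mean of the ratios is at most $eC_0$. This is an approximate form of proportional fairness [13] among the cells.

**Corollary 6.2** *For $d=1$, the minimax mean absolute error and the minimax root mean squared error on $\mathcal N(x)$ are both $\Theta(T(x))$.*

The fraction $1/\lambda$ cannot be improved by any mechanism.

**Theorem 6.3** *Let $m\ge\alpha d/\epsilon$ and let $\mathcal M^*$ be $(\epsilon,G)$-Blowfish private. There is a table $x$ such that, for each integer $1\le n\le d/8$, some $(\epsilon,G)$-Blowfish private $\mathcal M$ has $e_j(\mathcal M,x)\le O(n/d)\cdot\mathbb E|\mathcal M_j^*(x)-q_j(x)|$ in $n$ cells.*

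**Theorem 6.4** *For every table, $OPT(x)=\Omega\big(d/\epsilon+B(x)/\ln(2d)\big)$. Hence the error in Theorem 5.3 is $O\big(\ln(2d)\ln\ln(16d)\big)\cdot OPT(x)$.*

## 7 Conclusions

Finite error under the employer-employee policy needs no lower limit on the privacy budget. For $\alpha,\epsilon\le1$, one mechanism is within a constant of any local competitor in most cells of every table. For total error a factor $O(\log d\,\log\log d)$ remains. We leave open whether it can be removed, and what the optimal error is for large $\epsilon$.

## A Proof of Theorem 5.1

**Privacy.** Note that $k\beta=2/\sigma=\epsilon/4$. The function $-k\ln w_i=k\ln_+(\ell_i/k)$ is $k$-Lipschitz in $\ln\ell_i$ and 1-Lipschitz in $\ell_i$. So it changes by at most $\epsilon/4$ in either kind of step, and $s$ is $\epsilon/2$-private.

Fix $s$, and measure changes of the noiseless answer in the norm $\sum_j|\cdot|/s_j$.

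For an (E) step, move along $y_{ij}^{1-t}(y'_{ij})^t$ for $t\in[0,1]$. Each term $w_iy_{ij}/s_j$ has relative rate of change at most $2\beta$, and these terms sum to at most $k$. The total change is at most $2\beta k=\epsilon/2$.

If a worker is added in cell $j$, the answer changes by $-(w_i-w_i')y_i$, plus $1-(1-w_i')(y'_{ij}-y_{ij})\in[-1,1]$ in cell $j$. Since $w_i\ell_i\le w_i'\ell_i'$, we have $0\le(w_i-w_i')\ell_i\le\ell_i'-\ell_i\le2/\sigma$. The total change is at most $3/\sigma<\epsilon/2$.

So the last line of the algorithm is $\epsilon/2$-private given $s$.

**Error.** The vector $\theta_j=\ln(s_j/\sigma)$ has density proportional to $e^{-H}$ on $[0,\infty)^d$, where
$$H=4\sum_j\theta_j+k\sum_i\ln_+(\ell_i/k)$$
is convex and Lipschitz. Let $I=\{i:\ell_i>k\}$ and $u_i=\Pr[i\in I]$. Almost everywhere,
$$\partial_jH=4-F_j,\qquad F_j=\sum_{i\in I}w_iy_{ij}/s_j\ge0,\qquad\sum_jF_j=k|I|.$$
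Let $p_j\ge0$ be the marginal density of $\theta_j$ at $0$. Integration by parts in $\theta_j$ gives
$$\mathbb E[4-F_j]=p_j,\qquad\mathbb E[s_j(4-F_j)]=\sigma p_j+\mathbb Es_j.$$
The terms at infinity vanish because $H\ge4\theta_j$.

The first identity gives $p_j\le4$ and $\mathbb EF_j\le4$. Summing over $j$ gives $\sum_iu_i\le4d/k\le16\alpha d/\epsilon$. The second gives $\mathbb Es_j\le(4\sigma+\mathbb E[s_jF_j])/3$. Hence
$$\mathbb E|\tilde q_j-q_j|\le\frac{4\sigma}3+\mathbb E\sum_{i\in I}\Big(\frac{w_i}3+1-w_i\Big)y_{ij}\le\rho_j(u).\qquad\square$$

## B Proof of Theorem 5.2

Let $t=\max\{\sigma,\max_I\sum_{i\in I}y_i/(1+k|I|)\}$, so that $t\le8T(x)$. The mass discarded at scale $s$ is $b(s)=\sum_i(y_i-ks)_+$, and $b(t)\le t$. Let $n(s)=|\{i:y_i>ks\}|$. The density $f$ of $\theta=\ln(s/\sigma)$ satisfies $(\ln f)'=kn-4$.

For $s\ge2t$ we have $kn(s)(s-t)\le b(t)\le t$, so $(\ln f)'\le-3$. Thus $\Pr[s>2t\lambda]\le\lambda^{-3}$ for $\lambda\ge1$, and $\mathbb Es^2\le12t^2$.

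Let $Z=\int_\theta^\infty(kn-4)_+\,d\theta'$. Since $b'(s)=-kn(s)$, we have $b(s)\le t(5+Z)$. To the left of a mode $\theta^*$ we have $Z=\ln(f(\theta^*)/f(\theta))$, and elsewhere $Z=0$. If $Z(\theta)=z>0$, log-concavity gives $f(\theta-r)\le e^{-z}f(\theta^*-r)$ for all $r\ge0$. Integrating over $r$ gives $\Pr[Z>z]\le e^{-z}$.

Therefore $\mathbb Eb^2\le37t^2$. The mean squared error is $2\mathbb Es^2+\mathbb Eb^2\le61t^2\le(63T(x))^2$. $\square$

## C Proof of Theorem 5.3

### C.1 Damping

Here $y$ may be any nonnegative real matrix. Rescaling $s$ shows that $B_{\kappa/c}\le cB_\kappa$ for $c\ge1$. Decreasing $y$ cannot increase $B_\kappa$.

Call two matrices *close* if they differ in one row $i$ and, for some $c=O(1)$ and some vector $\delta\ge0$ with $\|\delta\|_1\le c$,
$$y_i'\ge e^{-c\beta}y_i-\delta,\qquad y_i\ge e^{-c\beta}y_i'-\delta.$$
Neighboring tables give close matrices. Two facts follow directly from the definition.

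- (F1) If $A>0$ and $0\le\lambda_j\le\beta A$, then $A+\lambda\cdot y_i$ and $\max(A,\lambda\cdot y_i)$ change by a factor $e^{O(\beta)}$ between close matrices.
- (F2) Multiplying the entries of row $i$ by numbers in $[0,1]$ that change by a factor $e^{O(\beta)}$ preserves closeness, with the same $\delta$.

In C.1–C.3, privacy refers to close matrices. Fix $\kappa,\nu>0$ with $\kappa\nu\ge2/\beta$, the grid $\Gamma=\{\nu,2\nu,4\nu,\dots\}$, and a public $s\in\Gamma^d$. Put
$$Y_i(v)=\sum_{j:s_j\le v}y_{ij},\qquad L_i(v)=\sum_j\frac{y_{ij}}{\max(s_j,v)},\qquad\omega_i^\kappa(v)=\min\Big\{1,\frac{2\kappa}{L_i(v)}\Big\}^2,$$
and $b^\kappa_{ij}=y_{ij}\,\omega_i^\kappa(s_j)/s_j$. Call the entry $(i,j)$ *excess* if $L_i(s_j)>2\kappa$. Only excess entries are damped in $b^\kappa$.

**Lemma C.1**

*(a) The excess entries have total mass at most $2h(s,\kappa)$. In each row the other entries have load at most $2\kappa$.*

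*(b) $\sum_{v\in\Gamma}Y_i(v)\,\omega_i^\kappa(v)/v\le8\kappa$. In particular, $\|b_i^\kappa\|_1\le8\kappa$.*

*(c) Between close matrices, $b_i^\kappa$ changes by $O(\beta\kappa)$ in $L_1$.*

Proof: (a) As $L_i$ is nonincreasing, the excess entries of row $i$, if any, are those with $s_j\le v$ for some $v$ with $L_i(v)>2\kappa$. If $0\le z_i\le y_i$ has load at most $\kappa$, then $\|y_i-z_i\|_1>\kappa v$. So $Y_i(v)\le\|y_i-z_i\|_1+\kappa v\le2\|y_i-z_i\|_1$. For the second claim, evaluate $L_i$ at the smallest non-excess scale.

(b) We have $Y_i(v)/v=2(L_i(v)-L_i(2v))$. So the sum is at most $2\int_0^\infty\min\{1,2\kappa/t\}^2dt=8\kappa$.

(c) By (F1) and (F2), $b_i'\ge e^{-O(\beta)}b_i-\delta/\nu$, and symmetrically. Now use (b) and $1/\nu\le\beta\kappa$. $\square$

### C.2 Raising Scales

Let $\Lambda=2\ln(4\log_2(2d))$. The score below is a transportation cost; flows are used to bound sensitivity in [17].

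**Lemma C.2** *Suppose all row totals are at most $d\kappa\nu$. There is an $O(\beta\kappa)$-private procedure* RAISE *that returns $s'\in\Gamma^d$ with*
$$\mathbb E\|s'\|_1\le C_1\Phi_\kappa(s),\qquad\mathbb E\,h(s',3\kappa)\le\Phi_\kappa(s)/16+O(\Lambda B_\kappa),$$
*where $C_1$ is an absolute constant.*

Proof: Let $\eta=1/256$ and $P=1+16/\eta^2$. A *request* is a pair $r=(j,v)$ with $v=2^gs_j\le2d\nu$ for an integer $g\ge1$. Thus $g\le\log_2(2d)$. Define
$$a_{ir}=\frac{y_{ij}}v\,\omega_i^{2\kappa}(v),\qquad t_{ir}=\ln_+\frac{\eta\kappa v}{2(Y_i(s_j)+\kappa s_j)}.$$
By Lemma C.1(b), $\sum_ra_{ir}\le16\kappa$.

A *plan* for a set $R$ of requests consists of numbers $\pi_{ir}\ge0$ for $r\in R$, with $\sum_r\pi_{ir}\le P\kappa$ for each $i$, and $\pi_{ir}=0$ when $a_{ir}=0$. With $\pi_r=\sum_i\pi_{ir}$, request $r$ costs
$$c_r=4g\,e^{-\pi_r}+16\sum_i\pi_{ir}\big(\ln_+(\pi_{ir}/a_{ir})+t_{ir}\big).$$
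Let $H(R)$ be the least total cost of a plan, and fix an optimal plan for each $R$. RAISE samples $R$ with probability proportional to $\eta^{-|R|}e^{-H(R)}$. It sets $s_j'$ to the largest $v$ with $(j,v)\in R$, or to $s_j$ if there is none.

Deleting $r$ from the optimal plan shows $H(R\setminus\{r\})\le H(R)-c_r$. Summing over $R\ni r$ gives
$$\mathbb E\big[1_{r\in R}\,e^{c_r}\big]\le1/\eta.\tag{1}$$
Decreasing $\pi_{ir}$ keeps a plan feasible. So if $\pi_{ir}>a_{ir}$ in an optimal plan, then $16\ln(\pi_{ir}/a_{ir})\le4ge^{-\pi_r}$. Hence
$$\pi_{ir}\le a_{ir}\min\{e^{c_r},e^{g/4}\}.\tag{2}$$

*Privacy.* Let row $i$ change. By (F1) and (F2), $t_{ir}$ changes by $O(\beta)$, and $a'_{ir}\ge\bar a_{ir}-\delta_j/v$, where $\bar a_{ir}=e^{-c\beta}a_{ir}$ and $c=O(1)$. In an optimal plan, replace each positive $\pi_{ir}$ by $\pi'_{ir}=\pi_{ir}\min\{1,a'_{ir}/\bar a_{ir}\}$.

Whenever $\pi'_{ir}>0$ we have $\pi'_{ir}/a'_{ir}\le e^{c\beta}\pi_{ir}/a_{ir}$. So the second terms of the costs grow by $O(\beta\kappa)$ in total. By (2), $\pi_{ir}-\pi'_{ir}\le e^{c\beta+g/4}\delta_j/(2^g\nu)$. So the first terms grow by at most
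$$\sum_{j,g}4g\,e^{c\beta+g/4}\,\delta_j/(2^g\nu)=O(1/\nu)=O(\beta\kappa).$$
By symmetry, $H(R)$ changes by $O(\beta\kappa)$.

*Size of $s'$.* Let $E_j$ and $D_i$ be the excess mass in column $j$ and in row $i$. Let $D\le2\Phi_\kappa(s)$ be the total excess mass. For $r\in R$, one of three cases holds.

- $\pi_r\le1/4$. Then $c_r\ge3g\ge2\ln(v/s_j)$.
- Rows with $(i,j)$ not excess supply at least $1/8$. They have $Y_i(s_j)\le s_jL_i(s_j)\le2\kappa s_j$, so $c_r\ge2\ln_+(\eta v/(6s_j))$.
- Rows with $(i,j)$ excess supply at least $1/8$. Their $a_{ir}$ sum to at most $E_j/v$, so the log-sum inequality gives $c_r\ge2\ln_+(v/(8E_j))$.

With $A_j=6s_j/\eta+8E_j$, (1) gives $\Pr[r\in R]\le(A_j/v)^2/\eta$. Summing over $v>A_j$ gives $\mathbb Es_j'\le(1+2/\eta)A_j$. This proves the first bound.

*Discarded mass.* Let $\tau_i$ be the least element of $\Gamma$ with $\tau_i\ge D_i/\kappa$. Then $\tau_i\le2d\nu$ and $L_i(\tau_i)\le3\kappa$. Discarding the excess entries with $s_j'<\tau_i$ leaves every load under $s'$ at most $3\kappa$. It remains to bound their mass.

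The excess entries with $Y_i(s_j)<\eta D_i$ have total mass at most $\eta D$. Say that any other excess entry with $s_j<\tau_i$ *backs* the request $r=(j,\tau_i)$. Such an entry has $\tau_i>\nu$, so $\kappa\tau_i<2D_i$. Hence $t_{ir}=0$ and $a_{ir}=y_{ij}/\tau_i\le\kappa$. Call $r$ *heavy* if the weights $a_{ir}$ of its backers sum to at least $\Lambda$, and *light* otherwise.

Call row $i$ *full* if $\sum_r\pi_{ir}>(P-1)\kappa$. By (1), (2) and Markov's inequality, this has probability at most $\eta$. Let $r$ be heavy. With probability at least $1-2\eta$, rows that are not full hold at least half of its backing weight. If this happens and $r\notin R$, extend the plan by $\pi_{ir}=a_{ir}$ on those backers. The extra cost is at most $4ge^{-\Lambda/2}\le1$, so $\Pr[R]\le e\eta\Pr[R\cup\{r\}]$. Thus $\Pr[r\notin R]\le5\eta$, and backers of heavy requests lose expected mass at most $5\eta D$.

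For light requests, take any scales $s^*$ and any $0\le z\le y$ with loads at most $\eta\kappa$ under $s^*$. Backers in row $i$ with $s_j^*\le\tau_i$ have $z$-mass at most $\eta\kappa\tau_i\le2\eta D_i$. Backers of light requests $(j,v)$ with $v<s_j^*$ have mass at most $\sum_{v<s_j^*}\Lambda v\le2\Lambda s_j^*$ in column $j$. So light requests account for mass at most $2\eta D+\|y-z\|_1+2\Lambda\|s^*\|_1$.

Taking the infimum over $s^*$ and $z$ gives $\mathbb E\,h(s',3\kappa)\le8\eta D+2\Lambda B_\kappa/\eta$. $\square$

### C.3 Lowering Scales

**Lemma C.3** *For each constant $\zeta\in\{1/2,1/4,\dots\}$ there is an $O(\beta\kappa)$-private procedure* LOWER *that returns $s'\in\Gamma^d$ with*
$$\mathbb E\,\Phi_\kappa(s')\le2\zeta\|s\|_1+2h(s,3\kappa)+256B_\kappa/\zeta+d\nu.$$

Proof: Let $b=b^{3\kappa}$. Its rows sum to at most $24\kappa$, and replacing $y_{ij}$ by $s_jb_{ij}$ discards mass at most $2h(s,3\kappa)$. LOWER picks a set $Z$ of cells. It sets $s_j'=64s_j$ on $Z$ and $s_j'=\max(\nu,\zeta s_j)$ elsewhere.

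Let $X_i(v)=\sum_{j\notin Z,\,s_j\ge v}b_{ij}$. The cheapest way to reduce the $s$-load of row $i$ outside $Z$ to at most $K$ discards entries of smallest scale first. It costs $\int_0^\infty(X_i(v)-K)_+dv$, which lies between one half of and all of $\sum_{v\in\Gamma}v(X_i(v)-K)_+$.

Let $\varphi(0)=0$, and let $\varphi'$ be $0$ up to $\zeta\kappa/4$, be $1$ from $\zeta\kappa/2$ on, and be linear in between. Then $(t-\zeta\kappa/2)_+\le\varphi(t)\le(t-\zeta\kappa/4)_+$. Put
$$V(Z)=64\sum_{j\in Z}s_j+\sum_i\sum_{v\in\Gamma}v\,\varphi(X_i(v)).$$
Take $K=\zeta\kappa/2$. After discarding, the $s'$-loads inside and outside $Z$ are each at most $\kappa/2$. So
$$\Phi_\kappa(s')\le V(Z)+\zeta\|s\|_1+d\nu+2h(s,3\kappa).$$
For any $s^*$, the set $Z=\{j:s_j<s_j^*\}$ has $V(Z)\le64\|s^*\|_1+2h(s^*,\zeta\kappa/4)$. Hence $\min V\le256B_\kappa/\zeta$.

LOWER goes through the distinct scales $v$ of $s$ in decreasing order. At scale $v$ it chooses $Z\cap\{j:s_j=v\}$ with probability proportional to $e^{-V_v/(\zeta v)}$. Here $V_v$ is the minimum of $V$ over the choices at smaller scales, given the earlier choices. This step raises the best attainable value by at most $\zeta v\,|\{j:s_j=v\}|$ in expectation. So $\mathbb EV(Z)\le\min V+\zeta\|s\|_1$, which proves the bound.

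*Privacy.* Let row $i$ change, and put
$$\chi_j=|b_{ij}-b'_{ij}|+4b_{ij}\|b_i-b_i'\|_1/(\zeta\kappa).$$
By Lemma C.1, $\sum_j\chi_j=O(\beta\kappa)$.

At scale $v$, the terms of $V$ with grid index above $v$, and the number $X_i(2v)$, are already fixed. Let $u\le v$ be a grid point. Since $\varphi$ is 1-Lipschitz and $\varphi'$ is $4/(\zeta\kappa)$-Lipschitz, $\varphi(X_i(u))-\varphi(X_i(2v))$ changes by at most $\sum_{j:u\le s_j\le v}\chi_j$.

Multiply by $u$ and sum. The change in $V$ is then within $2\sum_{j:s_j\le v}s_j\chi_j$ of a number that does not depend on the remaining choices. The same holds for $V_v$. The total privacy loss is at most
$$\sum_v\frac4{\zeta v}\sum_{j:s_j\le v}s_j\chi_j\le\frac8\zeta\sum_j\chi_j=O(\beta\kappa).\qquad\square$$

### C.4 The Algorithm

Fix $\zeta\le1/(16C_1)$. Then RAISE followed by LOWER maps $s$ to $s''$ with
$$\mathbb E\,\Phi_\kappa(s'')\le\Phi_\kappa(s)/4+O(\Lambda B_\kappa+d\nu).\tag{3}$$

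**Algorithm 2** Raise-and-Lower Mechanism

> **Require:** table $x$, with $k,\sigma,y$ as in Algorithm 1
>
> **Ensure:** noisy counts $\tilde q$
>
> 1. Sample one scale $s_0$ as in Algorithm 1, applied to the single column of row totals $\|y_i\|_1$. Replace each row $y_i$ by $w_i(s_0)y_i$.
> 2. Set $\nu_0\leftarrow s_0/2^a$, where $2^a$ is the largest power of two not above $\min(d,s_0/\sigma)$. Set $N\leftarrow\lceil\log_2d\rceil$ and $s_j\leftarrow2^Ns_0$ for all $j$.
> 3. For $n=N,\dots,1$, update $s$ by RAISE and then LOWER, with $\kappa=2^{-n}k$ and $\nu=2^n\nu_0$.
> 4. Set $\tilde q_j\leftarrow\sum_i\big(x_{ij}-\psi(x_{ij})+s_jb^k_{ij}\big)+Lap(s_j)$.

We have $\nu_0\ge\sigma$ and $s_0\le d\nu_0\le2(s_0+d\sigma)$. After step 1 the row totals are at most $ks_0$. In every round $\kappa\nu=k\nu_0\ge2/\beta$, so the lemmas apply.

*Privacy.* Step 1 is $\epsilon/2$-private as in Appendix A. Given $s_0$, it preserves closeness by (F1) and (F2). The rounds cost $\sum_nO(2^{-n}\beta k)=O(\epsilon)$. Step 4 costs $O(\beta k)+1/\sigma=O(\epsilon)$ by Lemma C.1(c).

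*Error.* By the computation in Appendix A, $s_0$ plus the mass discarded in step 1 has expectation at most $11/\epsilon+\sum_iu_i\|y_i\|_1$, where $u\in[0,1]^m$ and $\sum_iu_i\le4/k$. If $z$ has loads at most $k$ under $s^*$, then $\|y_i\|_1\le\|y_i-z_i\|_1+k\|s^*\|_1$. So this expectation is at most $11/\epsilon+4B_k$.

Condition on $s_0$. At the start $h(s,2^{-N}k)=0$, so $\Phi_{2^{-N}k}(s)=d2^Ns_0\le4^Ns_0$. Doubling $\kappa$ cannot increase $\Phi_\kappa$. Iterating (3), the final scales satisfy
$$\mathbb E\,\Phi_k(s)\le s_0+\sum_{n=1}^N4^{1-n}2^n\,O(\Lambda B_k+d\nu_0)=O(s_0+d\sigma+\Lambda B_k).$$
Step 4 adds expected error at most $2\Phi_k(s)$, by Lemma C.1(a). Finally, $B_k\le4B(x)$. Running the algorithm with $\epsilon$ divided by a suitable constant proves the theorem. $\square$

## D Proof of Theorem 6.1 and Corollary 6.2

Add $\lceil1/\epsilon\rceil$ workers to cell $j$ of the first establishment with probability $1/2$. The two resulting tables are at distance at most $2/\epsilon$. So the average error in cell $j$ is at least $e^{-2}/(2\epsilon)$, whatever the other columns are. Doing this independently in all cells gives
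$$e_j(\mathcal M,x)\ge1/(15\epsilon),\qquad OPT(x)\ge d/(15\epsilon).\tag{4}$$

The next lemma is a packing argument in the style of [9]. Let $Q=2^{16}$.

**Lemma D.1** *Let $J$ be a set of $n\ge1$ cells, and let $c\in[0,1]^m$ satisfy $\sum_ic_i\le\alpha n/\epsilon$. Put $\Delta_j=\lfloor\sum_ic_iy_{ij}/Q\rfloor$. There is a distribution on the columns in $J$, with entries between $2x_{ij}$ and $3x_{ij}$, with the following property. For any values of the other columns and any $\epsilon$-private $\mathcal M$, the expected number of $j\in J$ with $|\mathcal M_j-q_j|\ge\Delta_j/2$ is at least $n/4$.*

Proof: Consider the polytope of vectors in $[0,1]^m$ that have the same sum as $c$ and the same values $\sum_ic_iy_{ij}$ for $j\in J$. Replace $c$ by a vertex. Then at most $n+1$ coordinates are fractional, so at most $\alpha n/\epsilon+2n\le3n/\epsilon$ are nonzero.

Draw $\theta_j\in\{0,\dots,Q-1\}$ uniformly and independently. Let column $j$ have entries $2x_{ij}+z_{ij}$, with integers $0\le z_{ij}\le\lceil c_iy_{ij}\rceil\le x_{ij}$ that sum to $\theta_j\Delta_j$. The *base* table has $z=0$.

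If $y_{ij}>0$, an (E) step can raise an entry of size at least $2x_{ij}$ by any integer up to $\lfloor2\alpha x_{ij}\rfloor\ge\alpha x_{ij}$. So row $i$ is reached from the base in at most $\lceil c_i/\alpha\rceil$ steps. The whole table is reached in at most $4n/\epsilon$ steps.

For a fixed output, at most one value of $\theta_j$ gives error below $\Delta_j/2$ in cell $j$. If $\mathcal M$ were run on the base table, more than $n/2$ cells would be this accurate with probability at most $2^nQ^{-n/2}$. By privacy, on the drawn table that probability is at most $e^{4n}2^{-7n}<1/2$. $\square$

**Proof of Theorem 6.1.** Take $C_0=2^{26}$. We may assume $\lambda>C_0$. Let $J$ be the set in the theorem, and suppose $n=|J|>C_0d/\lambda$.

For $j\in J$, (4) gives $\rho_j\ge\lambda e_j\ge22/\epsilon$. Hence $\sum_iu_iy_{ij}\ge\rho_j/2\ge\lambda e_j/2$. The vector $c=C_0u/(16\lambda)$ satisfies the hypothesis of Lemma D.1. It gives $\Delta_j\ge\lfloor32e_j\rfloor\ge16e_j$, since $32e_j\ge2$.

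Take the other columns from $x$, so that every drawn table lies in $\mathcal N(x)$. By Markov's inequality, each $j\in J$ has error at least $\Delta_j/2$ with probability at most $1/8$. This contradicts the lemma. $\square$

**Proof of Corollary 6.2.** On $\mathcal N(x)$ we have $T(x')\le5T(x)$, so Theorem 5.2 gives the upper bound. For the lower bound, take a maximizing set $I$ in $T(x)$. Let $u_i=1/(1+\epsilon|I|/\alpha)$ on $I$ and $u_i=0$ elsewhere. This $u$ is admissible, and $\rho(u)\ge T(x)$ because $x_i-y_i\le1/(2\alpha)$. Apply Theorem 6.1 with $\lambda=2C_0$. $\square$

## E Proof of Theorem 6.3

Start from the table whose entries all equal an integer $X\ge\max(2Q/\alpha,2/\epsilon)$. Apply Lemma D.1 to all cells with $c_i=\alpha d/(\epsilon m)$. Then $\Delta_j\ge\alpha dX/(2Q\epsilon)$.

For some drawn table $x$, the probabilities $\Pr[|\mathcal M_j^*(x)-q_j(x)|\ge\Delta_j/2]$ sum to at least $d/4$. So at least $d/8$ of them are at least $1/8$. In these cells $\mathcal M^*$ has expected error $\Omega(\alpha dX/\epsilon)$.

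Let $\mathcal M$ run Algorithm 1 on $n$ of these cells and output $0$ elsewhere. All entries on $\mathcal N(x)$ are at most $10X$. By Theorem 5.1, $e_j(\mathcal M,x)=O(\alpha nX/\epsilon)$ in those $n$ cells. $\square$

## F Proof of Theorem 6.4

Maximize $\sum_js_j-\frac\epsilon{2\alpha}\sum_iu_i$ over $s,u\ge0$, subject to
$$s_j^2\le\sum_iy_{ij}\min(s_j,u_i)\quad\text{for all }j.\tag{5}$$
The point $0$ is feasible and $s_j\le\sum_iy_{ij}$, so a maximizer exists. With $S=\sum_js_j$, it satisfies $\sum_iu_i\le2\alpha S/\epsilon$. Equality holds in (5), since otherwise $s_j$ could be raised.

Raise $u_i$ by a small $\tau$. If $y_{ij}>0$ and $s_j=0$, then $s_j$ could rise to $\sqrt{\tau y_{ij}}$, contradicting optimality. So $s_j>0$ on every nonzero column. Also, every $s_j>u_i$ can rise to $\sqrt{s_j^2+\tau y_{ij}}$. Optimality therefore gives
$$\sum_{j:s_j>u_i}y_{ij}/s_j\le\epsilon/\alpha.$$
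By equality in (5), the entries of column $j$ with $u_i\ge s_j$ have mass at most $s_j$. Discarding them shows $B(x)\le2S$. By (4) we may assume $S>0$.

Split the cells with $s_j\ge S/(2d)$ into at most $\log_2(4d)$ classes $J_v=\{j:v\le s_j<2v\}$. Their sizes $n_v$ satisfy $\sum_vvn_v\ge S/4$. For each nonempty class put
$$c_i=\frac{vn_v}{2S}\min(1,u_i/v)\in[0,1].$$
Then $\sum_ic_i\le\alpha n_v/\epsilon$. Equality in (5) gives $\sum_ic_iy_{ij}\ge v^2n_v/(2S)$ for $j\in J_v$.

Draw the columns of each class independently from the distribution of Lemma D.1, and take the remaining columns from $x$. The result lies in $\mathcal N(x)$. Apply the lemma to each class, conditionally on the others. Every private mechanism then has expected total error at least
$$\sum_v\frac{n_v}8\Big(\frac{v^2n_v}{2QS}-1\Big)\ge\frac S{256\,Q\log_2(4d)}-\frac d8,$$
by the Cauchy–Schwarz inequality. Together with (4) and $B(x)\le2S$, this proves the theorem. $\square$
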